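\documentclass[journal,10pt,letterpaper,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,cite}
\usepackage[T1]{fontenc}

\newcommand{\ns}{\bar n_S}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rth}{\hat\rho_{\mathrm{th}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Structure of the Relative-Entropy-Optimal State for Sparse Covert Signaling over Bosonic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse covert transmitter sends pulses of fixed mean photon number $\ns$ on a random fraction $\alpha$ of its modes. For the lossy thermal-noise bosonic channel, Tan, Anderson, Bullock, and Bash showed that a mixture of two consecutive Fock states minimizes the $\alpha^2$ coefficient of the adversary's quantum relative entropy. We minimize the relative entropy itself, over all input states, for a fixed channel with nonzero thermal noise. For every $\alpha\in(0,1)$, the minimizer is unique and has infinite Fock support. We give it in closed form when $(1-\alpha)\ns\le1$. For fixed $\ns>1$ and small $\alpha$, it consists of the two Fock states of Tan \emph{et al.}\ and an infinite cascade of clusters of at most two consecutive Fock states each. Successive clusters are separated by a factor of order $\alpha^{-1}\log(1/\alpha)$, and we determine the asymptotics of their positions and log-weights. As $\alpha\to0$, the excess relative entropy of the two-state mixture is of order $\alpha^4$ for $\ns\le1$, but equals $\alpha^{(\Gamma+o(1))/\alpha}$ for $\ns>1$, with $\Gamma$ explicit. Finally, this mixture asymptotically maximizes the adversary's error probability among all $n$-mode inputs, including entangled ones, that meet the same pulse and energy requirements with high probability.
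\end{abstract}

\section{Introduction}
\label{sec:intro}

Covert signaling aims to hide the fact that a transmission is taking place. Its limits were first established for the additive white Gaussian noise channel \cite{bash13} and then for discrete memoryless channels \cite{bloch16,wang16}. The bosonic channel, which describes optical and radio links quantum mechanically, has been treated for both communication \cite{bash15,bullock20,gagatsos20} and active sensing \cite{tahmasbi21,tham23}.

These settings obey a square-root law. In the presence of thermal noise, a transmitter Alice can hide only on the order of $\sqrt n$ photons in $n$ modes from an adversary Willie. She may spread them over all the modes, or she may send pulses of constant energy on a fraction $\alpha\propto1/\sqrt n$ of them. The second option, sparse signaling, is the one used in experiments \cite{bash15,bali26,fessatidis26}.

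Tan, Anderson, Bullock, and Bash \cite{tan26} asked which pulse state of mean photon number $\ns$ is hardest to detect. For a fixed input with finite Fock support, they expanded Willie's quantum relative entropy (QRE) as $\frac{\alpha^2}{2}C_W+o(\alpha^2)$. They proved that $C_W$ is minimized by a mixture $\hat\rho^\circ$ of two consecutive Fock states. Since the error term depends on the input, this does not identify the best state at a given $\alpha$, or bound the gain from inputs that vary with $\alpha$. To our knowledge, it is the strongest result on the question. The later work \cite{fessatidis26} analyzes a particular modulation, and the converse in \cite[Th.~1]{bullock20} does not use sparsity.

Here we study the exact minimization. We show that $\hat\rho^\circ$ is not the minimizer for any $\alpha\in(0,1)$. When $(1-\alpha)\ns\le1$, the minimizer has a closed form. When $\ns>1$ and $\alpha$ is small, its support is an infinite, widely spaced sequence of single Fock states or adjacent pairs. We locate these and find the exact exponent of the amount by which $\hat\rho^\circ$ falls short. This amount is smaller than every power of $\alpha$, and it is zero below a sharp threshold on the peak photon number. We also establish the asymptotic optimality of $\hat\rho^\circ$ for Willie's error probability, without assuming a product input.

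The closest classical result is due to Zhang, Li, and Guo \cite{zhang12}. They proved that the capacity-achieving input of a Gaussian channel with duty-cycle and power constraints is unique and has infinitely many mass points. Infinite support is also known for the Poisson channel \cite{cheraghchi18}. Our optimality condition and our argument for infinite support follow that line of work, which goes back to Smith \cite{smith71}. To bound the size of a cluster, we use a local, quantitative form of variation diminishing \cite{karlin68}. Dytso \emph{et al.}\ \cite{dytso19} used the global form to count mass points.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states and proves the structure theorem. Section~\ref{sec:impact} treats multimode inputs, the error probability, and sensing, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

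\subsection{System Model}

Alice's mode is mixed with a thermal mode of mean photon number $\bar n_B>0$ on a beam splitter of transmittance $\eta\in(0,1)$. Willie collects the light that does not reach the intended receiver. We write $\mathcal E$ for his channel and set
\begin{align*}
&\tau=1-\eta,\qquad \nu=\eta\bar n_B,\qquad \zeta=\frac{\nu}{1+\nu},\\
&\theta=\frac{\tau}{1+\nu},\qquad s=\frac{\tau^2}{\nu(1+\nu)},\qquad \beta=\log\frac1\zeta.
\end{align*}
Logarithms are natural. A vacuum input gives Willie the thermal state $\rth(\nu)$, whose photon-number law is $\lambda(\ell)=(1-\zeta)\zeta^\ell$.

The channel $\mathcal E$ is phase covariant. It is a pure-loss channel of transmittance $\theta$ followed by a quantum-limited amplifier of gain $1+\nu$ \cite{garcia12}. The loss thins the photons binomially. The amplifier adds to $j$ photons a sum of $j+1$ independent variables with law $\lambda$. Hence the input $\ket i$ yields a Fock-diagonal output whose photon number is distributed as
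\begin{equation}
Y_i=Z_0+\sum_{t=1}^i\xi_t(1+Z_t),
\label{eq:Y}
\end{equation}
where $Z_t\sim\lambda$ and $\xi_t\sim\mathrm{Bernoulli}(\theta)$ are independent. Let $W_i$ be the law of $Y_i$. Then $\E Y_i=\nu+\tau i$, $W_{i+1}\ge(1-\theta)W_i$, and
\begin{equation}
R_i(\ell):=\frac{W_i(\ell)}{\lambda(\ell)}=\sum_{j=0}^i\binom ij\theta^j(1-\theta)^{i-j}\binom\ell j\nu^{-j}.
\label{eq:R}
\end{equation}
Thus $R_i$ is a polynomial of degree $i$, and it is strictly increasing on the nonnegative integers when $i\ge1$. The Meixner expansion of $R_i$ in \cite[App.~III]{tan26}, together with orthogonality, gives
\begin{equation}
\sum_\ell\lambda(\ell)R_i(\ell)R_j(\ell)=\sum_{y\ge0}s^y\binom iy\binom jy.
\label{eq:meixner}
\end{equation}

Let $\tilde Y_i$ be $Y_i$ plus one more independent variable with law $\lambda$, and let $\tilde W_i$ be its law. Write $\nabla f(\ell)=f(\ell+1)-f(\ell)$. Since $\Pr[\xi_1(1+Z_1)>t]=\theta\zeta^t=\tau\lambda(t)$, every $f$ of polynomial growth satisfies
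\begin{equation}
\E f(Y_{i+1})-\E f(Y_i)=\tau\,\E\nabla f(\tilde Y_i).
\label{eq:diff}
\end{equation}
By the Chernoff and Cauchy--Schwarz inequalities, for each $\epsilon>0$ there are $c,C>0$ with
\begin{equation}
\E\big[(1+Y_i)\ind\{|Y_i-\tau i|>\epsilon i\}\big]\le Ce^{-ci},
\label{eq:conc}
\end{equation}
and the same holds for $\tilde Y_i$.

\subsection{Covertness Criteria}

Willie tests his $n$-mode state $\hat\rho_W^n$ against $\rth(\nu)^{\otimes n}$. With equal priors, his minimum error probability is
\[
P_{\mathrm e}^{(\mathrm w)}=\tfrac12-\tfrac14\big\|\hat\rho_W^n-\rth(\nu)^{\otimes n}\big\|_1 .
\]
Covertness means $P_{\mathrm e}^{(\mathrm w)}\ge\frac12-\delta$. By Pinsker's inequality, it suffices that $D(\hat\rho_W^n\|\rth(\nu)^{\otimes n})\le8\delta^2$. Section~\ref{sec:main} concerns the QRE, and Section~\ref{sec:impact} returns to $P_{\mathrm e}^{(\mathrm w)}$.

\subsection{Sparse Signaling}

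On each mode independently, Alice sends $\hat\rho_A$ with probability $\alpha\in(0,1)$ and vacuum otherwise. Willie's state per mode and its QRE are
\begin{align*}
\hat\rho_W&=(1-\alpha)\rth(\nu)+\alpha\mathcal E(\hat\rho_A),\\
J(\hat\rho_A)&=D\big(\hat\rho_W\|\rth(\nu)\big).
\end{align*}
We fix $\ns>0$ and call $\hat\rho_A$ \emph{admissible} if its mean photon number is $\ns$. We identify a Fock-diagonal state with its photon-number law $\rho=(\rho_i)$.

\begin{definition}[Two-state mixture]
Let $k=\lceil\ns\rceil$ and
\[
\hat\rho^\circ=(k-\ns)\ket{k-1}\bra{k-1}+(\ns-k+1)\ket k\bra k .
\]
With $\mu_y=\sum_i\rho_i^\circ\binom iy$, define
\begin{equation*}
C_W^\circ=\sum_{y=1}^ks^y\mu_y^2,\qquad b=\sum_{y=1}^ks^y\mu_y\binom{k-1}{y-1}.
\end{equation*}
\end{definition}

This is the state of \cite[Th.~1]{tan26}, and $C_W^\circ$ is its coefficient. Let $r=\sum_i\rho_i^\circ R_i-1$. Then $r\ge-1$ is a polynomial of degree $k$ with positive leading coefficient. By \eqref{eq:meixner},
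\begin{equation}
\psi(i):=\E r(Y_i)=\sum_{y=1}^ks^y\mu_y\binom iy .
\label{eq:psi}
\end{equation}
The sequence $\psi$ is convex, and strictly so if $k\ge2$. Also $\psi(0)=0$, $\psi(k)-\psi(k-1)=b$, and
\begin{equation}
\sum_\ell\lambda(\ell)r(\ell)^2=\psi(k)+b(\ns-k)=C_W^\circ .
\label{eq:Cw}
\end{equation}

\section{Characterization of the Optimal Sparse State}
\label{sec:main}

Let $J^\star$ be the infimum of $J$ over all admissible states. Let $G=J(\hat\rho^\circ)-J^\star$ be the excess QRE of the two-state mixture, and put
\[
\Lambda=\frac{\log(1/\alpha)}{b\alpha}.
\]
Our main result is the following.

\begin{theorem}[Optimal sparse input state]
\label{thm:main}
Fix $\eta\in(0,1)$, $\bar n_B>0$, and $\ns>0$.

(a) For every $\alpha\in(0,1)$, $J$ has a unique admissible minimizer $\hat\rho^\star$. It is Fock-diagonal and its support $\mathcal S=\{i:\rho_i^\star>0\}$ is infinite. In particular, $G>0$.

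(b) If $(1-\alpha)\ns\le1$, then
\begin{equation}
\hat\rho^\star=\frac{\rth(\alpha\ns)-(1-\alpha)\ket0\bra0}{\alpha}
\label{eq:closed}
\end{equation}
and $J^\star=D(\rth(\nu+\tau\alpha\ns)\|\rth(\nu))$. Otherwise, $J^\star$ is strictly larger than this value. If $\ns\le1$, then, as $\alpha\to0$,
\begin{equation}
G=\big(\tfrac12+o(1)\big)s^2\ns^4\alpha^4 .
\label{eq:gaplow}
\end{equation}

(c) If $\ns>1$, then for all sufficiently small $\alpha$,
\[
\mathcal S=\{k-1,k\}\cup\mathcal C_1\cup\mathcal C_2\cup\cdots,
\]
where each $\mathcal C_m$ is either $\{i_m\}$ or $\{i_m,i_m+1\}$. As $\alpha\to0$, uniformly in $m\ge1$,
\begin{align}
i_1&=(1+o(1))(k-1)\Lambda,\label{eq:i1}\\
i_{m+1}&=(1+o(1))\Lambda\, i_m,\label{eq:im}\\
\textstyle\sum_{i\in\mathcal C_m}\rho_i^\star&=\zeta^{(1+o(1))\tau i_m}.\label{eq:wm}
\end{align}
Moreover,
\begin{equation}
G=\alpha^{(\Gamma+o(1))/\alpha},\qquad \Gamma=\frac{(k-1)\tau\beta}{b}.
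\label{eq:gaphigh}
\end{equation}

(d) Let $\ns>1$ and $\epsilon\in(0,1)$. For all sufficiently small $\alpha$, $\hat\rho^\circ$ is the unique minimizer among admissible states with at most $(1-\epsilon)(k-1)\Lambda$ photons. It is not a minimizer among those with at most $(1+\epsilon)(k-1)\Lambda$ photons.
\end{theorem}

Since $J(\hat\rho^\circ)=\sum_\ell\lambda(1+\alpha r)\log(1+\alpha r)$, Taylor's theorem and Theorem~\ref{thm:main} give
\begin{equation}
J^\star=\sum_{j=2}^{p}\frac{(-\alpha)^j}{j(j-1)}\sum_\ell\lambda(\ell)r(\ell)^j+O(\alpha^{p+1}).
\label{eq:allorders}
\end{equation}
This holds for every $p\ge2$ if $\ns>1$, and for $p\le3$ if $\ns\le1$. The case $p=2$ recovers the minimal coefficient of \cite{tan26}, now over inputs that may have unbounded support and depend on $\alpha$. As an example of \eqref{eq:gaphigh}, the values $\eta=\frac12$, $\bar n_B=1$, $\ns=2$ give $b=\frac79$ and $\Gamma=\frac9{14}\log3$.

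The proof has three stages. We first derive an optimality condition. We then compare $\hat\rho^\star$ with $\hat\rho^\circ$ to find the start of the support and the Lagrange multipliers. Finally, an induction moves from each cluster to the next.

Throughout, $c,C>0$ may change from line to line. They depend only on $\eta,\bar n_B,\ns$, and a parameter $\epsilon\in(0,\frac1{10}]$. The threshold on $\alpha$ and all $o(1)$ terms depend only on these parameters as well.

\subsection{The Optimality Condition}

For a photon-number law $\rho$ with finite mean, define
\begin{align*}
q_\rho&=(1-\alpha)\lambda+\alpha\textstyle\sum_i\rho_iW_i,\\
\Phi_\rho&=\log(q_\rho/\lambda),\qquad g_\rho(i)=\E\Phi_\rho(Y_i).
\end{align*}
Since $(1-\alpha)\lambda\le q_\rho\le1$,
\begin{equation}
\log(1-\alpha)\le\Phi_\rho(\ell)\le\beta\ell+\log(1+\nu).
\label{eq:Phibound}
\end{equation}
Hence all sums converge absolutely in the identity
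\begin{equation}
J(\rho')-J(\rho)=D(q_{\rho'}\|q_\rho)+\alpha\sum_i(\rho_i'-\rho_i)g_\rho(i).
\label{eq:identity}
\end{equation}
We write $q,\Phi,g$ for the quantities belonging to $\rho^\star$, and $q^\circ,g^\circ$ for those belonging to $\rho^\circ$.

\begin{lemma}[Existence and optimality condition]
\label{lem:kkt}
Theorem~\ref{thm:main}(a) holds. Moreover, there are $A\in\mathbb R$ and $B>0$ such that, with $F(\ell)=\Phi(\ell)-A-B\ell$,
\begin{equation}
H(i):=\E F(Y_i)\ge0\quad\text{for all }i\ge0,
\label{eq:kkt}
\end{equation}
with equality for $i\in\mathcal S$.
\end{lemma}

\begin{IEEEproof}[Proof idea]
Dephasing, as in \cite{tan26}, leaves a strictly convex classical problem whose first-order condition is \eqref{eq:kkt}. A finite support would make $g$ grow only logarithmically, whereas \eqref{eq:kkt} requires linear growth. The proof is in Appendix~\ref{ap:kkt}.
\end{IEEEproof}

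\subsection{Comparison with the Two-State Mixture}

In this subsection and the next, $\ns>1$, so $k\ge2$. Let $L^\circ$ be the affine function that agrees with $g^\circ$ at $k-1$ and $k$, and let $H^\circ=g^\circ-L^\circ$. For admissible $\rho$, \eqref{eq:identity} becomes
\begin{equation}
J(\rho)-J(\rho^\circ)=D(q_\rho\|q^\circ)+\alpha\sum_i\rho_iH^\circ(i).
\label{eq:identity0}
\end{equation}
Put $n_\epsilon=(1-\epsilon)(k-1)\Lambda$ and $\omega=\sum_{i\notin\{k-1,k\}}(1+i)\rho_i^\star$.

\begin{lemma}[Start of the support]
\label{lem:start}
For sufficiently small $\alpha$:

(a) $H^\circ(i)\ge c\alpha(1+i)$ for all $i\le n_\epsilon$ with $i\notin\{k-1,k\}$;

(b) $\omega\le e^{-c/\alpha}$ and $q\ge(1-C\omega)q^\circ$;

(c) $\mathcal S\cap[0,n_\epsilon]=\{k-1,k\}$, $A=O(\alpha)$, and $\tau B=b\alpha+O(\alpha^2)$.
\end{lemma}

\begin{IEEEproof}[Proof idea]
For bounded $i$, $g^\circ(i)\approx\alpha\psi(i)$ is strictly convex. For large $i$, $H^\circ(i)$ behaves like $\log(1+c\alpha i^k)-b\alpha i$, which stays positive until $i\approx(k-1)\Lambda$. Beyond that point, $H^\circ$ is negative, but the term $D(q\|q^\circ)$ in \eqref{eq:identity0} keeps the mass there exponentially small. The proof is in Appendix~\ref{ap:start}.
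\end{IEEEproof}

\subsection{The Cascade of Clusters}

We need two growth estimates for the channel. They are proved in Appendix~\ref{ap:kernel}.

\begin{lemma}[Kernel estimates]
\label{lem:kernel}
Fix an integer $M\ge3$, on which the constants here may depend. For all large $I$ and all integers $\ell$ in $\mathcal L=[\tau I/2,\,2\tau MI]$:

(a) if $i\ge I$, then $R_i(\ell+1)\ge(1+c)R_i(\ell)$ and $\nabla R_i(\ell+1)\ge(1+c)\nabla R_i(\ell)$;

(b) if $I\le i\le MI$, then $\varrho_i=\tilde W_{i+1}/\tilde W_i$ satisfies $\varrho_i(\ell)\le I^C$ and $\nabla\varrho_i(\ell)\ge I^{-C}$.
\end{lemma}

Let $w_i=\alpha\rho_i^\star+(1-\alpha)\ind\{i=0\}$, so that $e^\Phi=\sum_iw_iR_i$. The next lemma is the inductive step.

\begin{lemma}[One cluster]
\label{lem:step}
Let $\alpha$ be sufficiently small. Suppose that $1\le d<I$ are successive points of $\mathcal S$ with $I\ge\Lambda d/4$. Put
\[
P=\sum_{i\le d}w_iR_i,\qquad U=\sum_{i\ge I}w_iR_i,\qquad \ell_1=\lfloor(1+\epsilon)\tau I\rfloor .
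\]
Then:

(a) $\mathcal S$ has no point in $[I+2,(1-\epsilon)\Lambda I]$;

(b) $U(\ell_1)\ge e^{cI}$, $w_I+w_{I+1}\ge e^{-(1+2\epsilon)\beta\tau I}$, and $\sum_{i\ge I}(1+i)\rho_i^\star\le e^{-(1-\epsilon/4)\beta\tau I}$;

(c) $(1-2\epsilon)b\alpha I\le\log(1+P(I))$.
\end{lemma}

\begin{IEEEproof}[Proof idea]
Near $\ell=\tau I$, $P$ grows more slowly than $e^{B\ell}$, while $U$ grows at a fixed exponential rate. So $\nabla F$ changes sign at most once there, from negative to positive. Lemma~\ref{lem:kernel}(b) transfers this to $\nabla H$, which leaves room for at most two zeros of $H$. The new cluster then contributes about $I\log(i/I)$ to $g(i)$. This exceeds the line $b\alpha i$ until $i\approx\Lambda I$. The proof is in Appendix~\ref{ap:step}.
\end{IEEEproof}

\begin{IEEEproof}[Proof (Theorem~\ref{thm:main})]
Part (a) is in Lemma~\ref{lem:kkt}, and part (b) is proved in Section~\ref{sec:low}. Let $\ns>1$.

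\emph{Support and weights.} Let $i_1$ be the least point of $\mathcal S$ above $k$, and let $i_{m+1}$ be the least point above $i_m+1$. These exist because $\mathcal S$ is infinite. By Lemma~\ref{lem:start}(c), $i_1>n_\epsilon\ge\Lambda k/4$. So Lemma~\ref{lem:step} applies with $(d,I)=(k,i_1)$.

If it applies with $I=i_m$, then
\[
i_{m+1}>(1-\epsilon)\Lambda i_m\ge\Lambda(i_m+1)/4,
\]
so it applies with $I=i_{m+1}$ and $d=\max(\mathcal S\cap\{i_m,i_m+1\})$. By induction it applies for every $m$, with a single threshold on $\alpha$. Since $\epsilon$ is arbitrary, we obtain the form of $\mathcal S$, the weights \eqref{eq:wm}, and the lower bounds in \eqref{eq:i1} and \eqref{eq:im}.

For the upper bounds we use Lemma~\ref{lem:step}(c). When $I=i_1$, we have $P(I)\le1+C\alpha I^k$. Writing $I=z\Lambda$ gives
\[
(1-2\epsilon)z\log\tfrac1\alpha\le(k-1+o(1))\log\tfrac1\alpha+k\log z .
\]
As $\log z\le z$, we get $z\le(k-1+o(1))/(1-2\epsilon)$. When $I=i_{m+1}$, \eqref{eq:R} gives
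\[
P(I)\le\max_{j\le d}\binom Ij\nu^{-j}\le(CI/d)^d .
\]
Writing $I=z\Lambda d$ gives $(1-2\epsilon)z\log\frac1\alpha\le\log(Cz\Lambda)$. Hence $z\le(1+o(1))/(1-2\epsilon)$. Since $d\le i_m+1$, this completes \eqref{eq:i1} and \eqref{eq:im}.

\emph{Excess QRE.} The function $g$ is affine on $\mathcal S$, which contains the support of $\rho^\circ$. So \eqref{eq:identity} gives $G=D(q^\circ\|q)$. By Lemmas~\ref{lem:start}(b) and \ref{lem:step}(b),
\[
G\le-\log(1-C\omega)\le Ce^{-(1-\epsilon/4)\beta\tau i_1}.
\]
In the other direction, $G=\sum_\ell q^\circ(\ell)(z_\ell-1-\log z_\ell)$, where $z_\ell=q(\ell)/q^\circ(\ell)$, and every term is nonnegative. Take $I=i_1$ in Lemma~\ref{lem:step}(b). Then $z_{\ell_1}\ge e^{cI}/(CI^k)\ge e^2$, so
\[
G\ge q^\circ(\ell_1)\ge(1-\alpha)(1-\zeta)e^{-(1+\epsilon)\beta\tau i_1}.
\]
Thus $G=e^{-(1+o(1))\beta\tau i_1}$, and \eqref{eq:i1} yields \eqref{eq:gaphigh}.

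\emph{Part (d).} It suffices to treat $\epsilon\le\frac1{10}$. The first claim follows from \eqref{eq:identity0}, Lemma~\ref{lem:start}(a), and the strict dephasing inequality in Appendix~\ref{ap:kkt}. For the second, let $i=\lfloor(1+\epsilon)(k-1)\Lambda\rfloor$. By Jensen's inequality,
\[
g^\circ(i)\le\log(1+\alpha\psi(i))=(k-1+o(1))\log\tfrac1\alpha,
\]
whereas $L^\circ(i)=(1+\epsilon+o(1))(k-1)\log\frac1\alpha$ by \eqref{eq:Lcirc}. Hence $H^\circ(i)<0$. Let $\rho'$ be the admissible law on $\{k-1,i\}$. By \eqref{eq:identity0} and \eqref{eq:littleo}, the mixture $(1-t)\rho^\circ+t\rho'$ has QRE $J(\rho^\circ)+t\alpha\rho_i'H^\circ(i)+o(t)$. This is below $J(\rho^\circ)$ for small $t>0$.
\end{IEEEproof}

\subsection{The Low-Brightness Regime}
\label{sec:low}

We now prove Theorem~\ref{thm:main}(b). Let $\lambda_z$ be the geometric law with mean $\nu+\tau z$, which is Willie's output for the input $\rth(z)$. Take $z=\alpha\ns$. For every admissible $\rho$, the law $q_\rho$ has the same mean as $\lambda_z$. Since $\log(\lambda_z/\lambda)$ is affine,
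\begin{equation}
J(\rho)=D(q_\rho\|\lambda_z)+D(\lambda_z\|\lambda).
\label{eq:pyth}
\end{equation}
The last term is the lower bound used in \cite[Th.~1]{bullock20}. As $\mathcal E$ is injective, it is attained exactly when $(1-\alpha)\ket0\bra0+\alpha\hat\rho_A=\rth(z)$. This equation has a positive solution $\hat\rho_A$ exactly when $1/(1+z)\ge1-\alpha$, that is, when $(1-\alpha)\ns\le1$. This proves \eqref{eq:closed} and the claims about $J^\star$.

If $\ns\le1$, then $G=D(q^\circ\|\lambda_z)$. Expanding $\lambda_z=\sum_iz^i(1+z)^{-i-1}W_i$ gives, for each $\ell$,
\[
\lambda_z=W_0+z(W_1-W_0)+z^2(W_0-2W_1+W_2)+O(z^3).
\]
The first two terms equal $q^\circ$. Differentiating the geometric law twice in $z$ shows that, for small $z$,
\[
|\lambda_z(\ell)-q^\circ(\ell)|\le Cz^2(1+\ell)^2e^{Cz\ell}\lambda(\ell).
\]
Also $\lambda_z\ge(1-\alpha)\lambda$, and $0\le u\log(u/v)-u+v\le(u-v)^2/v$ for $u,v>0$. Dominated convergence and \eqref{eq:meixner} therefore give
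\[
\frac G{z^4}\to\frac12\sum_\ell\lambda\,(R_0-2R_1+R_2)^2=\frac{s^2}2,
\]
which is \eqref{eq:gaplow}.

\section{Impact on Covert Communication and Sensing}
\label{sec:impact}

A code need not produce independent modes. Let $\hat\rho_A^n$ be any $n$-mode input, averaged over messages and keys. Counting its photons mode by mode would give a random pattern. Let $\mathsf K$ be the number of occupied modes in this pattern, and let $\mathsf N$ be the total number of photons. Let $Q$ denote the standard Gaussian tail function.

\begin{theorem}[Arbitrary multimode inputs]
\label{thm:multi}
Fix $\eta\in(0,1)$, $\bar n_B>0$, and $\ns>0$.

(a) Let $\alpha\in(0,1)$. If $\E\mathsf K\le\alpha n$ and $\E\mathsf N=\alpha n\ns$, then
\[
D\big(\hat\rho_W^n\|\rth(\nu)^{\otimes n}\big)\ge nJ^\star .
\]
Sparse signaling with $\hat\rho^\star$ attains equality.

(b) Let $a>0$. Suppose that, for every $\epsilon>0$, a sequence of inputs satisfies
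\begin{equation}
\Pr\big[\mathsf K\le(a+\epsilon)\sqrt n,\ \mathsf N\ge(a\ns-\epsilon)\sqrt n\big]\to1 .
\label{eq:resource}
\end{equation}
Then
\begin{equation}
\limsup_{n\to\infty}P_{\mathrm e}^{(\mathrm w)}\le Q\Big(\tfrac a2\sqrt{C_W^\circ}\Big).
\label{eq:Pe}
\end{equation}
Sparse signaling with $\hat\rho^\circ$ and $\alpha=a/\sqrt n$ satisfies \eqref{eq:resource}, and its error probability converges to this bound.
\end{theorem}

The proof is in Appendix~\ref{ap:multi}. Its detector combines a linear statistic with a test on the largest count, as is common for sparse alternatives \cite{ingster97}. Condition \eqref{eq:resource} cannot be replaced by a condition on means. An input that is vacuum with probability $1-o(1)$ can have any mean energy and is asymptotically undetectable.

By Theorem~\ref{thm:multi}(b), the largest $a$ for which the limiting error probability can be at least $\frac12-\delta$ is
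\[
a=\frac{2Q^{-1}(\frac12-\delta)}{\sqrt{C_W^\circ}},\qquad 0<\delta<\tfrac12 .
\]
The Pinsker criterion permits only $a=4\delta/\sqrt{C_W^\circ}$, which is smaller by a factor of at least $\sqrt{\pi/2}$. This dependence on $\delta$ is known for discrete channels \cite{tahmasbi19}, and trace-distance covertness on bosonic channels is studied in \cite{wang22}. What Theorem~\ref{thm:multi}(b) adds is the optimal constant for each pulse energy.

In the sensing model of \cite{tan26}, Willie's channel has transmittance $\gamma^{(h)}\tau_W$ and noise $\nu=(1-\tau_W)\bar n_W$. Here $\gamma^{(0)}=1$ if the target is absent and $\gamma^{(1)}<1$ if it is present. Consider a beam splitter of transmittance $\gamma^{(1)}$ whose environment is $\rth(\nu)$. It fixes $\rth(\nu)$, and it maps Willie's state for $h=0$ to his state for $h=1$. By data processing, $h=0$ is therefore the worst case for both the QRE and the trace distance. This confirms a numerical observation in \cite{tan26}. Both theorems then apply to the reduced state of the probe, with $\tau=\tau_W\in(0,1)$ and this $\nu>0$.

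\section{Conclusion}
\label{sec:conclusion}

The sparse signaling state that minimizes Willie's QRE has infinite Fock support. It is explicit when $(1-\alpha)\ns\le1$, and it is a cascade of clusters of at most two Fock states when $\ns>1$ and $\alpha$ is small. In the latter regime, the cascade improves on the mixture of \cite{tan26} by only $\alpha^{(\Gamma+o(1))/\alpha}$, so that mixture is optimal to every order in $\alpha$.

We have not made the threshold on $\alpha$ explicit or decided which clusters contain two states. When $(1-\alpha)\ns>1$ and $\alpha$ is above that threshold, we do not know the shape of the support. Our results concern detectability at a given pulse energy. Optimizing it jointly with throughput or sensing accuracy is a separate problem.

\appendices

\section{Proof of Lemma~\ref{lem:kkt}}
\label{ap:kkt}

\emph{Reduction to diagonal inputs.} Let $\Delta$ be dephasing in the Fock basis. It preserves admissibility and commutes with $\mathcal E$. Hence
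\[
J(\hat\rho_A)=J(\Delta\hat\rho_A)+D(\hat\rho_W\|\Delta\hat\rho_W).
\]
The channel $\mathcal E$ is injective, since it rescales the argument of the characteristic function and multiplies it by a Gaussian. So the last term is positive unless $\hat\rho_A$ is diagonal.

\emph{Existence and uniqueness.} Let $S$ denote Shannon entropy. For admissible $\rho$,
\[
J(\rho)=-S(q_\rho)+\beta(\nu+\tau\alpha\ns)+\log(1+\nu).
\]
The laws with mean at most $\ns$ form a compact set in $\ell^1$. The map $\rho\mapsto S(q_\rho)$ is continuous on this set, because $-z\log z\le z\sqrt\ell+e^{-\sqrt\ell}$ makes the tails of the entropy sum uniformly small. Let $\rho$ be a maximizer. It is unique, by strict concavity and injectivity.

For any laws $\rho,\rho'$ with finite means, let $q_t=(1-t)q_\rho+tq_{\rho'}$. Then
\begin{equation}
D(q_t\|q_\rho)=o(t)\quad\text{as }t\downarrow0 .
\label{eq:littleo}
\end{equation}
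Indeed, each term of $t^{-1}\sum_\ell[q_t\log(q_t/q_\rho)-q_t+q_\rho]$ decreases to zero as $t\downarrow0$, by convexity. The sum is finite at $t=1$, by \eqref{eq:Phibound}. It follows that
\[
S(q_t)-S(q_\rho)=t\Big[-\sum_\ell q_{\rho'}\log q_\rho-S(q_\rho)\Big]+o(t).
\]
Let $\rho'$ be the point mass at $i$. The bracket tends to infinity with $i$, because $q_\rho(\ell)\to0$ and $Y_i\to\infty$ in probability. If the maximizer had mean below $\ns$, mixing in a little of $\rho'$ would be feasible and would increase the entropy. So the maximizer is admissible, and it is the unique minimizer $\rho^\star$ of $J$.

\emph{Optimality condition.} By \eqref{eq:identity} and \eqref{eq:littleo}, $\sum_i\rho_i'g(i)\ge\sum_i\rho_i^\star g(i)$ for all admissible $\rho'$. Let $\check g$ be the lower convex envelope of $g$ on $[0,\infty)$, which is finite because $g$ is bounded below. Then $\sum_i\rho_i^\star g(i)\le\check g(\ns)$. Take a supporting line of $\check g$ at the interior point $\ns$, and write it as $A+B(\nu+\tau i)$. It lies below $g$, and its $\rho^\star$-average is $\check g(\ns)$. So it equals $g$ on $\mathcal S$. This is \eqref{eq:kkt}.

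\emph{Infinite support.} The set $\mathcal S$ contains some $i\ge1$. Hence $\Phi$ is strictly increasing, and so is $g$, by \eqref{eq:diff}. Therefore $\tau Bi\ge g(i)-g(0)>0$. If $\mathcal S$ were finite, $e^\Phi$ would be a polynomial. Jensen's inequality would then give $g(i)=O(\log i)$, contradicting \eqref{eq:kkt} with $B>0$.

\section{Proof of Lemma~\ref{lem:start}}
\label{ap:start}

(a) We have $g^\circ(i)=\E\log(1+\alpha r(Y_i))=\alpha\psi(i)+O(\alpha^2)$ for each fixed $i$. Hence, uniformly in $i\ge0$,
\begin{equation}
L^\circ(i)=\alpha[\psi(k)+b(i-k)]+O\big(\alpha^2(1+i)\big).
\label{eq:Lcirc}
\end{equation}
For $i$ up to any fixed $i_0$, the claim follows from the strict convexity of $\psi$.

There is $c_1>0$ such that $r(\ell)\ge c_1i^k$ whenever $i$ is large and $\ell\ge\tau i/2$. By \eqref{eq:conc} and \eqref{eq:Lcirc}, if $i_0$ is large and $\alpha$ is small, then for all $i\ge i_0$,
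\begin{align}
g^\circ(i)&\ge(1-\epsilon/2)\log(1+c_1\alpha i^k)-2\alpha,\notag\\
L^\circ(i)+2\alpha&\le(1+\epsilon/4)b\alpha i.\label{eq:Lupper}
\end{align}
Put $b'=b(1+\epsilon/2)/(1-\epsilon/2)$, and enlarge $i_0$ so that $b'i_0^{1-k}<c_1$. The function
\[
t\mapsto\frac{e^{b'\alpha t}-1}{\alpha t^k}
\]
is convex on $t>0$, being a positive combination of integer powers of $t$. As $\alpha\to0$, its value at $i_0$ tends to $b'i_0^{1-k}$. Its value at $n_\epsilon$ tends to zero, because $(1-\epsilon)b'<b$. So it is at most $c_1$ on $[i_0,n_\epsilon]$. On that interval, $\log(1+c_1\alpha i^k)\ge b'\alpha i$, and therefore $H^\circ(i)\ge\epsilon b\alpha i/4$.

(b) Let $u(\ell)=(6b\alpha/\tau)\,\ell\,\ind\{\ell\ge1/\alpha\}$. For $i>n_\epsilon$, we have $\alpha i\to\infty$, and so
\[
\E u(Y_i)\ge(6b\alpha/\tau)(\tau i-1/\alpha)\ge3b\alpha i .
\]
For these $i$, \eqref{eq:Phibound} and \eqref{eq:Lupper} give $H^\circ(i)\ge-2b\alpha i$. Together with (a), this shows that for all $i$,
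\begin{equation}
H^\circ(i)+\E u(Y_i)\ge c\alpha(1+i)\ind\{i\notin\{k-1,k\}\}.
\label{eq:dual}
\end{equation}
The termwise inequality $q\log(q/q^\circ)\ge q(u+1)-q^\circ e^u$ gives
\[
D(q\|q^\circ)\ge\sum_\ell qu-\sum_\ell q^\circ(e^u-1).
\]
The first sum is at least $\alpha\sum_i\rho_i^\star\E u(Y_i)$. The second is at most
\[
C\sum_{\ell\ge1/\alpha}(1+\ell)^k\zeta^\ell e^{C\alpha\ell}\le e^{-c/\alpha}.
\]
So \eqref{eq:identity0} and \eqref{eq:dual} give $0\ge J^\star-J(\rho^\circ)\ge c\alpha^2\omega-e^{-c/\alpha}$, which bounds $\omega$.

Normalization and the mean constraint determine $\rho_{k-1}^\star$ and $\rho_k^\star$ from the other entries. They give $\|\rho^\star-\rho^\circ\|_1\le C\omega$. Hence $\rho^\star\ge(1-C\omega)\rho^\circ$ entrywise, and $q\ge(1-C\omega)q^\circ$.

(c) By (b), $g\ge g^\circ-C\omega$ everywhere. For $i\in\{k-1,k\}$, we have $q^\circ\ge\alpha\rho_k^\circ W_k\ge c\alpha W_i$, so
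\[
g(i)-g^\circ(i)\le\sum_\ell W_i\frac{|q-q^\circ|}{q^\circ}\le C\|\rho^\star-\rho^\circ\|_1\le C\omega .
\]
Let $L$ be the affine function that agrees with $g$ at $k-1$ and $k$. Then $|L(i)-L^\circ(i)|\le C\omega(1+i)$. By (a) and (b),
\begin{equation}
g(i)>L(i)\quad\text{for } i\le n_\epsilon,\ i\notin\{k-1,k\}.
\label{eq:strict}
\end{equation}
Let $L^\star(i)=A+B(\nu+\tau i)$. By (b), $k\in\mathcal S$, so $L^\star(k)=L(k)$. Also $L^\star(k-1)\le g(k-1)=L(k-1)$. Hence $L^\star\le L$ on $[0,k]$, and \eqref{eq:strict} excludes every $i<k-1$ from $\mathcal S$.

Since $\mathcal S$ is infinite and $\ns\le k$, $\mathcal S$ has a point below $k$. This point must be $k-1$, so $L^\star=L$. The claims now follow from \eqref{eq:strict} and \eqref{eq:Lcirc}.

\section{Proof of Lemma~\ref{lem:kernel}}
\label{ap:kernel}

Put $x=\theta/((1-\theta)\nu)$.

(a) Let $p\in\{0,1\}$. By \eqref{eq:R} and Pascal's identity,
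\[
\nabla^pR_i(\ell)=(1-\theta)^ix^p\sum_jt_j,\qquad t_j=\binom i{j+p}\binom\ell jx^j .
\]
Successive terms have ratio
\[
\frac{t_{j+1}}{t_j}=\frac{x(i-j-p)(\ell-j)}{(j+p+1)(j+1)}.
\]
For a small constant $c_0>0$ and $j_0=\lfloor c_0I\rfloor$, this ratio is at least one for all $j<2j_0$. So the terms with $j\ge j_0$ make up at least half of the sum. Replacing $\ell$ by $\ell+1$ multiplies each nonzero $t_j$ by $(\ell+1)/(\ell+1-j)\ge1+j/(\ell+1)$. The sum thus grows by a factor of at least $1+j_0/(2\ell+2)\ge1+c$.

(b) Conditioning on $\xi_1+\dots+\xi_i=j$ in \eqref{eq:Y} gives
\begin{align*}
\tilde W_i(\ell)&=(1-\zeta)\lambda(\ell)(1-\theta)^iK(i,\ell),\\
K(i,\ell)&=\sum_{j\ge0}\binom ij\binom{\ell+1}{j+1}x^j .
\end{align*}
Let $X$ take the value $j$ with probability proportional to the $j$th term of $\bar K=K(i+1,\ell+1)$. Put
\[
u_1=1-\frac X{i+1},\qquad u_2=1-\frac{X+1}{\ell+2}.
\]
Both lie in $[0,1]$. Moreover, $K(i,\ell+1)=\bar K\,\E u_1$, $K(i+1,\ell)=\bar K\,\E u_2$, and $K(i,\ell)=\bar K\,\E[u_1u_2]$. Therefore $\varrho_i(\ell+1)=(1-\theta)/\E u_1$, and
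\[
\nabla\varrho_i(\ell)=\frac{(1-\theta)\Cov(u_1,u_2)}{\E u_1\,\E[u_1u_2]}\ge\frac{(1-\theta)\Var X}{(i+1)(\ell+2)}.
\]
The variable $X$ takes at most $i+2$ values, and adjacent values have probability ratios in $[I^{-C},I^C]$. So its mode and one neighbor each have probability at least $I^{-C}$. Hence $\Var X\ge I^{-C}$ and $\E u_1\ge I^{-C}$. These give both claims.

\section{Proof of Lemma~\ref{lem:step}}
\label{ap:step}

Fix the constants
\[
t_0=\frac{2\nu e^{2\beta\tau}}{\theta(1-\theta)\tau},\qquad M=\big\lceil\max\{3,\,2/\tau,\,et_0\}\big\rceil .
\]
We use Lemma~\ref{lem:start}(c) throughout. Since $I\ge\Lambda/4$, we have $I\ge1/\alpha$ and $B\ge c/I$ for small $\alpha$. By \eqref{eq:Phibound}, $|\nabla F(\ell)|\le C(1+\ell)$.

\emph{Step 1: Upper bound on the weights.} A law on the nonnegative integers with mean $z$ has entropy at most $1+\log(1+z)$. Hence
\[
\E\log R_i(Y_i)=D(W_i\|\lambda)\ge\beta\tau i-1-\log(1+\nu+\tau i).
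\]
For $i\in\mathcal S$, we have $A+B(\nu+\tau i)=g(i)\ge\log w_i+\E\log R_i(Y_i)$. Thus $w_i\le C(1+i)e^{-(\beta-B)\tau i}$. Summing and using $1/\alpha\le I$ gives, for all $j\ge I$,
\begin{equation}
\sum_{i\ge j}(1+i)\rho_i^\star\le e^{-(1-\epsilon/4)\beta\tau j}.
\label{eq:tail}
\end{equation}
This is the last claim in (b).

\emph{Step 2: Proof of (c).} Since $W_i\le1$,
\begin{equation}
\lambda(\ell)U(\ell)\le\sum_{i\ge I}w_i .
\label{eq:Ubound}
\end{equation}
By \eqref{eq:tail}, $U(\ell)\le1$ for $\ell\le(1-\epsilon/2)\tau I$. For such $\ell$, $\Phi(\ell)\le\log(1+P(I))$, because $P$ is nondecreasing. Take $i=\lfloor(1-\epsilon)I\rfloor$. By \eqref{eq:conc} and \eqref{eq:Phibound},
\[
g(i)\le\log(1+P(I))+Ce^{-cI}.
\]
By \eqref{eq:kkt}, $g(i)\ge(1-\epsilon-o(1))b\alpha I$. Since $\alpha I\to\infty$, (c) follows.

\emph{Step 3: One sign change of $\nabla F$.} Let $\mathcal L$ be the set of integers in Lemma~\ref{lem:kernel}. For $j\le d\le\ell$, we have $\binom\ell{j-1}\le\frac d{\ell+1-d}\binom\ell j$. So on $\mathcal L$,
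\[
0\le\frac{\nabla P}P\le\frac d{\ell+1-d}\le\frac C\Lambda=o(B).
\]
By Lemma~\ref{lem:kernel}(a), $U\le C\nabla U$ on $\mathcal L$. Hence, uniformly on $\mathcal L$,
\begin{align*}
T(\ell)&:=e^BP(\ell)-P(\ell+1)=(1+o(1))BP(\ell),\\
V(\ell)&:=U(\ell+1)-e^BU(\ell)=(1+o(1))\nabla U(\ell).
\end{align*}
Let $v=V/T>0$. By Lemma~\ref{lem:kernel}(a) again, $\log v(\ell+1)-\log v(\ell)\ge c$ whenever $\ell,\ell+1\in\mathcal L$. Choose $\ell_0\in\mathcal L$ to minimize $|\log v|$. At every other $\ell\in\mathcal L$, $\log v(\ell)$ has the sign of $\ell-\ell_0$ and has absolute value at least $c/2$. Now
\[
e^{\nabla F}-1=\frac{V-T}{e^B(P+U)},\qquad P+U\le\frac{C(T+V)}B .
\]
It follows that
\begin{equation}
\operatorname{sgn}(\ell-\ell_0)\,\nabla F(\ell)\ge cB\quad\text{for }\ell\in\mathcal L\setminus\{\ell_0\}.
\label{eq:sign}
\end{equation}

\emph{Step 4: No support in $[I+2,MI]$.} By \eqref{eq:diff}, $\nabla H(i)=\tau\sum_\ell\tilde W_i(\ell)\nabla F(\ell)$. So for $I\le i\le MI$,
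\begin{multline*}
\nabla H(i+1)-\varrho_i(\ell_0)\nabla H(i)\\
=\tau\sum_\ell\tilde W_i(\ell)\big[\varrho_i(\ell)-\varrho_i(\ell_0)\big]\nabla F(\ell).
\end{multline*}
The term $\ell=\ell_0$ vanishes. For the other $\ell\in\mathcal L$, the factor multiplying $\tilde W_i(\ell)$ is at least $cBI^{-C}$, by \eqref{eq:sign} and Lemma~\ref{lem:kernel}(b).

The law $\tilde W_i$ is a convolution with $\lambda$, so $\tilde W_i(\ell_0)\le1-\zeta$. By \eqref{eq:conc}, $\mathcal L\setminus\{\ell_0\}$ thus has $\tilde W_i$-probability at least $\zeta/2$. The terms outside $\mathcal L$ total at most $I^Ce^{-cI}$ in absolute value, by \eqref{eq:conc} for $\tilde Y_i$ and $\tilde Y_{i+1}$. Since $B\ge c/I$, the whole sum is positive.

Therefore $\nabla H(i)\ge0$ implies $\nabla H(i+1)>0$. As $H(I)=0\le H(I+1)$, we have $\nabla H(I)\ge0$. By induction, $H(i)>0$ for $I+2\le i\le MI$, so these points are not in $\mathcal S$.

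\emph{Step 5: Lower bound on the weights.} If $\ell_0>(1+\epsilon/2)\tau I$, then \eqref{eq:sign} and \eqref{eq:conc} give $\nabla H(I)\le-cB+Ce^{-cI}<0$, a contradiction. So $\ell_0\le(1+\epsilon/2)\tau I$. Since $v(\ell_0+1)>1$ and $P\ge1-\alpha$,
\[
U(\ell_0+2)\ge V(\ell_0+1)>T(\ell_0+1)\ge B/2 .
\]
By Lemma~\ref{lem:kernel}(a), $U(\ell_1)\ge(B/2)(1+c)^{\ell_1-\ell_0-2}\ge e^{cI}$. Then \eqref{eq:Ubound} and Step~4 give
\[
\lambda(\ell_1)\le w_I+w_{I+1}+\sum_{i>MI}w_i .
\]
By \eqref{eq:tail} and $M\ge3$, the last sum is at most $\lambda(\ell_1)/2$. This completes (b).

\emph{Step 6: No support in $[MI,(1-\epsilon)\Lambda I]$.} We have $R_{I+1}\ge(1-\theta)R_I$. For $\ell\ge I$, the term $j=I$ of \eqref{eq:R} gives $R_I(\ell)\ge(\theta\ell/(\nu I))^I$. Let $i=tI$ with $t\ge M$. For $\ell\ge\tau i/2$, part (b) now yields
\[
e^{\Phi(\ell)}\ge(1-\theta)e^{-2\beta\tau I}\Big(\frac{\theta\tau t}{2\nu}\Big)^I\ge\Big(\frac t{t_0}\Big)^I .
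\]
By \eqref{eq:conc} and \eqref{eq:Phibound},
\[
\frac{H(i)}I\ge(1-Ce^{-cI})\log\frac t{t_0}-\tau Bt-C\alpha .
\]
The right side is concave in $t$. At $t=M$, it is at least $1-o(1)$. At $t=(1-\epsilon)\Lambda$, it equals $(\epsilon+o(1))\log(1/\alpha)$. So it is positive on the whole interval. Together with Step~4, this proves (a).

\section{Proof of Theorem~\ref{thm:multi}}
\label{ap:multi}

Let Willie count the photons $\ell_1,\dots,\ell_n$ in his modes. By phase covariance in each mode, their joint law depends only on the law of the input pattern $(j_1,\dots,j_n)$. Given the pattern, the counts are independent with laws $W_{j_1},\dots,W_{j_n}$.

(a) By data processing, superadditivity against a product law, and convexity, the QRE is at least $nD(\bar q\|\lambda)$. Here $\bar q$ is the average of the marginal laws of the counts. The average input marginal has mean $\alpha\ns$ and has mass at least $1-\alpha$ at zero. Hence $\bar q=q_\rho$ for some admissible $\rho$, and $D(\bar q\|\lambda)\ge J^\star$. The equality claim follows from additivity.

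(b) Let $\Sigma=n^{-1/2}\sum_tr(\ell_t)$. Willie declares a transmission if $\Sigma>aC_W^\circ/2$ or if $\max_t\ell_t>\log^2n$.

Suppose that Alice is silent. The second event has probability at most $n\zeta^{\log^2n}\to0$. By \eqref{eq:Cw}, $\Sigma$ converges in law to $\mathcal N(0,C_W^\circ)$. So the false-alarm probability tends to $Q(a\sqrt{C_W^\circ}/2)$.

Suppose that Alice transmits, and condition on a pattern in the event \eqref{eq:resource}. If some $j_t>\log^3n$, Willie detects her with probability $1-o(1)$, uniformly, by \eqref{eq:conc}. Otherwise, the occupied modes contribute to $\Sigma$ a term of variance $O(n^{-1/2}\log^{6k}n)$. By convexity, $\psi(j)\ge\psi(k)+b(j-k)$ for all $j$, and taking $j=0$ shows that $\psi(k)-bk\le0$. So the mean of this term is at least
\[
\frac{(\psi(k)-bk)\mathsf K+b\mathsf N}{\sqrt n}\ge aC_W^\circ-O(\epsilon),
\]
by \eqref{eq:Cw}. The $n-O(\sqrt n)$ empty modes contribute a term that converges in law to $\mathcal N(0,C_W^\circ)$, uniformly over these patterns. The missed-detection probability is thus at most $Q(a\sqrt{C_W^\circ}/2-O(\epsilon))+o(1)$. Letting $\epsilon\to0$ proves \eqref{eq:Pe}.

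For sparse signaling with $\hat\rho^\circ$ and $\alpha=a/\sqrt n$, Chebyshev's inequality gives \eqref{eq:resource}. Both of Willie's states are diagonal, and the log-likelihood ratio is
\[
\Xi=\sum_t\log(1+\alpha r(\ell_t)).
\]
When Alice is silent, $r(\ell_t)$ has moments of all orders. A second-order expansion then shows that $\Xi$ converges in law to $\mathcal N(-a^2C_W^\circ/2,\,a^2C_W^\circ)$. With the expectation taken under silence,
\[
P_{\mathrm e}^{(\mathrm w)}=\tfrac12\E\min\{1,e^\Xi\}\to Q\Big(\tfrac a2\sqrt{C_W^\circ}\Big).
\]

\begin{thebibliography}{99}

\bibitem{bash13} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, pp.~1921--1930, 2013.

\bibitem{bloch16} M.~R. Bloch, ``Covert communication over noisy channels: A resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, pp.~2334--2354, 2016.

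\bibitem{wang16} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3493--3503, 2016.

\bibitem{bash15} B.~A. Bash \emph{et al.}, ``Quantum-secure covert communication on bosonic channels,'' \emph{Nat. Commun.}, vol.~6, 2015.

\bibitem{bullock20} M.~S. Bullock, C.~N. Gagatsos, S.~Guha, and B.~A. Bash, ``Fundamental limits of quantum-secure covert communication over bosonic channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~38, no.~3, pp.~471--482, 2020.

\bibitem{gagatsos20} C.~N. Gagatsos, M.~S. Bullock, and B.~A. Bash, ``Covert capacity of bosonic channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, pp.~555--567, 2020.

\bibitem{tahmasbi21} M.~Tahmasbi, B.~A. Bash, S.~Guha, and M.~Bloch, ``Signaling for covert quantum sensing,'' in \emph{Proc. IEEE ISIT}, 2021, pp.~1041--1045.

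\bibitem{tham23} G.~Y. Tham, R.~Nair, and M.~Gu, ``Quantum limits of covert target detection,'' arXiv:2310.11013, 2023.

\bibitem{bali26} R.~Bali, T.~E. Bailey, M.~S. Bullock, and B.~A. Bash, ``Experimental validation of provably covert communication using software-defined radio,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~44, pp.~4382--4396, 2026.

\bibitem{fessatidis26} P.~N. Fessatidis \emph{et al.}, ``Toward practical two-way covert communication,'' arXiv:2605.29840, 2026.

\bibitem{tan26} T.~Tan, E.~J.~D. Anderson, M.~S. Bullock, and B.~A. Bash, ``Covert signaling for communication and sensing over the bosonic channels,'' arXiv:2605.08066, 2026.

\bibitem{zhang12} L.~Zhang, H.~Li, and D.~Guo, ``Capacity of Gaussian channels with duty cycle and power constraints,'' arXiv:1209.4687, 2012.

\bibitem{cheraghchi18} M.~Cheraghchi and J.~Ribeiro, ``Structural results and improved upper bounds on the capacity of the discrete-time Poisson channel,'' arXiv:1801.02745, 2018.

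\bibitem{smith71} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, pp.~203--219, 1971.

\bibitem{karlin68} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford Univ. Press, 1968.

\bibitem{dytso19} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' arXiv:1901.03264, 2019.

\bibitem{garcia12} R.~Garc\'{\i}a-Patr\'on, C.~Navarrete-Benlloch, S.~Lloyd, J.~H. Shapiro, and N.~J. Cerf, ``Majorization theory approach to the Gaussian channel minimum entropy conjecture,'' \emph{Phys. Rev. Lett.}, vol.~108, 110505, 2012.

\bibitem{ingster97} Yu.~I. Ingster, ``Some problems of hypothesis testing leading to infinitely divisible distributions,'' \emph{Math. Methods Statist.}, vol.~6, pp.~47--69, 1997.

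\bibitem{tahmasbi19} M.~Tahmasbi and M.~R. Bloch, ``First- and second-order asymptotics in covert communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp.~2190--2212, 2019.

\bibitem{wang22} S.-Y. Wang, T.~Erdo\u{g}an, and M.~R. Bloch, ``Towards a characterization of the covert capacity of bosonic channels under trace distance,'' in \emph{Proc. IEEE ISIT}, 2022.

\end{thebibliography}

\end{document}
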